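# Differentiability and boundedness of functionals on normed spaces of the first category

Claude

*Autonomous unpublished manuscript*

**Introduction.** Kolomý [1] proves differentiability theorems for convex functionals on Banach spaces, and boundedness theorems on normed spaces $X$ of the second category in themselves. The latter concern mappings $F$ which are dominated on a nonempty open set $M$ by a mapping with the Baire property, and which satisfy some of the conditions

- **(G)** $\|F(u+v)\|\le K\max(\|F(u)\|,\|F(v)\|)$ for all $u,v\in X$;
- **(L)** $\|F(u-v)\|\le K\max(\|F(u)\|,\|F(v)\|)$ for all $u,v\in M$;
- **(H)** $\|F(tu)\|=|t|^\gamma\|F(u)\|$ for all $u\in X$ and real $t$.

Here $K,\gamma>0$ are constants. If $X$ is of the first category, every mapping has the Baire property, so these theorems fail for a trivial reason. We therefore take the majorant to be Borel and ask: *which of the conclusions really force the space to be of the second category?*

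In every infinite-dimensional Banach space $E$ we construct a dense $F_{\sigma\delta}$ subspace $X_0$ which is of the first category in itself (Theorem 1). If $E$ is an Asplund space, the differentiability theorems of Asplund [2] and Preiss [3] remain valid on $X_0$. If $E$ is separable, Mazur's theorem remains valid on it (Theorems 2, 3). For every $E$, a mapping on $X_0$ with a Borel majorant on $M$ is bounded on bounded sets if it satisfies (G), or if it satisfies (L) and (H) (Theorem 4). In particular, for $E=\ell_2$ all these conclusions hold on a single inner product space of the first category.

Condition (L) without homogeneity behaves in the opposite way. An analytic normed space is complete if and only if every Borel functional satisfying (L) is bounded near zero (Theorem 5). This rests on a converse of the Piccard–Pettis theorem for Borel covers. Related work is discussed at the end of each section.

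## 1. Differentiability on a space of the first category

All spaces are real, and $B_X$ is the closed unit ball of $X$. By an *F-subspace* of a Banach space $E$ we mean a dense linear subspace $X$ together with a complete metrizable vector topology $\tau$ on $X$ which is finer than the norm topology. Topological terms without the prefix $\tau$, as well as boundedness and differentiability, refer to the norm. We consider two properties of an F-subspace.

- **(A)** For each $\tau$-neighbourhood $U$ of $0$ there is $r$ such that $B_X\subset U+\dots+U$ ($r$ summands).
- **(B)** For each $\tau$-neighbourhood $U$ of $0$ and each $\eta>0$ there is $\delta>0$ such that $\operatorname{dist}(u,\delta^{-1}U)<\eta$ for all $u\in B_E$.

**Theorem 1.** *Every infinite-dimensional Banach space $E$ has an F-subspace $X_0$ which satisfies* (A) *and* (B), *is an $F_{\sigma\delta}$-set in $E$, and is of the first category in itself.*

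**Proof.** By a theorem of Rogers (see [4], where Theorem C(ii) gives a sharper form), $E$ has an additive subgroup $\Lambda$ such that
$$\|\lambda\|\ge1\quad(0\ne\lambda\in\Lambda),\qquad \operatorname{dist}(u,\Lambda)<2\quad(u\in E).$$
Let $\Sigma_n$ be the set of all real linear combinations of at most $n$ elements of $\Lambda$ of norm at most $n^2$, with $\Sigma_0=\{0\}$. For $k=1,2,\dots$ put
$$\sigma_n(u)=\operatorname{dist}(u,\Sigma_n),\qquad p_k(u)=\sup_{n\ge0}\,(n!)^k\sigma_n(u),$$
and let
$$X_0=\{u\in E: p_k(u)<\infty\text{ for all }k\}.$$

*Step 1: the topology.* The functionals $p_k$ are lower semicontinuous and absolutely homogeneous, and $\|u\|\le p_1(u)\le p_2(u)\le\cdots$. Clearly
$$p_k(s)\le(n!)^k\|s\|\qquad(s\in\Sigma_n).\tag{1}$$
With $c=e^{12}$ we have
$$(2m+1)!\le 12^m(m!)^2\le c\,(m!)^3.\tag{2}$$
The sets $\Sigma_n$ increase and $\Sigma_m+\Sigma_n\subset\Sigma_{m+n}$. Hence $\sigma_n(u+v)\le\sigma_m(u)+\sigma_m(v)$ for $m=\lfloor n/2\rfloor$, and (2) gives
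$$p_k(u+v)\le c^k\bigl(p_{3k}(u)+p_{3k}(v)\bigr).\tag{3}$$

Thus $X_0$ is a linear subspace and an $F_{\sigma\delta}$-set. It contains the span of $\Lambda$, so it is dense. The sets $\{u\in X_0:p_k(u)\le\varepsilon\}$ form a base at $0$ of a metrizable vector topology $\tau$ finer than the norm topology.

A $\tau$-Cauchy sequence $(u_j)$ has a norm limit $u\in E$. By lower semicontinuity, $p_k(u-u_j)\to0$ for each $k$. By (3), $u\in X_0$. So $\tau$ is complete.

*Step 2: the category.* Fix $n\ge1$ and put $Q=40n^3$. Take a subspace $Z\subset X_0$ of finite dimension $d$, where $2^d>Q^n$. For an integer $q\ge1$ let
$$T_q=\{u\in B_Z:\operatorname{dist}(qu,\Lambda)<1/20\}.$$
For each $\lambda\in\Lambda$ whose open $1/20$-ball meets $qB_Z$, choose a point of the intersection. These points are at least $9/10$ apart. Comparing the volumes of the balls of radius $1/4$ about them in $Z$, we see that there are at most $(4q+1)^d\le(5q)^d$ such points. The balls of radius $1/10$ about them cover $qT_q$. Therefore $\operatorname{vol}T_q\le2^{-d}\operatorname{vol}B_Z$, and there is $u\in B_Z$ with
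$$\operatorname{dist}(qu,\Lambda)\ge1/20\qquad(q=1,\dots,Q^n).$$

Let $s=\sum_{i\le n}t_i\lambda_i\in\Sigma_n$, where $\lambda_i\in\Lambda$ and $\|\lambda_i\|\le n^2$. By Dirichlet's approximation theorem there is an integer $1\le q\le Q^n$ such that every $qt_i$ is within $1/Q$ of an integer. Then $\operatorname{dist}(qs,\Lambda)\le n^3/Q=1/40$, so $q\|u-s\|\ge1/40$. Consequently
$$p_4(u)\ge(n!)^4\sigma_n(u)\ge\frac{(n!)^4}{40\,(40n^3)^n}\ge\frac{n!}{40\,(40e^3)^n}.$$
As $n$ was arbitrary, $p_4$ is unbounded on $B_{X_0}$. By (3), none of the relatively closed sets $\{u\in X_0:p_{12}(u)\le m\}$ contains a ball of $X_0$. They cover $X_0$, so $X_0$ is of the first category in itself.

*Step 3: property* (B). Let $U=\{u\in X_0:p_k(u)\le\varepsilon\}$ and $\eta>0$. Choose integers $q\ge2/\eta$ and $n$ with $n^2\ge q+2$. Given $u\in B_E$, take $\lambda\in\Lambda$ with $\|qu-\lambda\|<2$. Then $s=\lambda/q$ belongs to $\Sigma_n$, $\|u-s\|<\eta$ and $\|s\|\le3$. By (1), $\delta s\in U$ for $\delta=\varepsilon/(3(n!)^k)$.

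*Step 4: the rational span of $\Lambda$ is $\tau$-dense.* Given $u\in X_0$, choose $s_n\in\Sigma_n$ with $\|u-s_n\|\le\sigma_n(u)+(n!)^{-n}$. For $m\le2n$, (2) gives
$$(m!)^k\sigma_m(u-s_n)\le c^k(n!)^{3k}\|u-s_n\|.$$
For $m>2n$ and $l=\lfloor m/2\rfloor$ we have $\sigma_m(u-s_n)\le\sigma_{m-n}(u)\le\sigma_l(u)$, whence
$$(m!)^k\sigma_m(u-s_n)\le c^k(l!)^{3k}\sigma_l(u)\le c^kp_{3k+1}(u)/n!.$$
Both bounds tend to $0$ as $n\to\infty$. So the real span of $\Lambda$ is $\tau$-dense. Since $\tau$ is a vector topology, so is the rational span $\bigcup_J\Lambda/J!$.

*Step 5: property* (A). Fix $k$, and let $s\in\Lambda/J!$ with $J\ge1$ and $\|s\|\le2$. Choose $\nu_j\in\Lambda$ for $0\le j\le J$ so that
$$\nu_0=0,\qquad \nu_J=J!\,s,\qquad \|j!\,s-\nu_j\|\le2.$$
The elements $\mu_j=\nu_j-j\nu_{j-1}$ of $\Lambda$ satisfy
$$\|\mu_j\|\le2+2j\le4j,\qquad s=\sum_{j=1}^J\frac{\mu_j}{j!}.$$
For $i=1,\dots,k$ let $s^{(i)}$ be the sum of the terms with $j\equiv i\pmod k$. Then $\|s^{(i)}\|\le4e<11$.

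If $n\ge4k$, at most $n$ terms of $s^{(i)}$ have $j\le kn$, and for these $\|\mu_j\|\le4kn\le n^2$. Hence
$$\sigma_n(s^{(i)})\le\sum_{j>kn}\frac4{(j-1)!}\le\frac8{(kn)!}\le\frac8{(n!)^k}.$$
It follows that $p_k(s^{(i)})\le C_k:=11\,((4k)!)^k$, a bound independent of $s$ and $J$.

Now let $U=\{u\in X_0:p_k(u)\le\varepsilon\}$ with $\varepsilon\le1$, and let $u\in B_{X_0}$. By Step 4 there is $s$ in the rational span of $\Lambda$ with $u-s\in U$, and then $\|s\|\le2$. Each $s^{(i)}$ is a sum of $\lceil C_k/\varepsilon\rceil$ equal elements of $U$. So (A) holds with $r=1+k\lceil C_k/\varepsilon\rceil$. ∎

We shall use three known results.

**(I)** (Doré and Maleva [5, Theorem 3.1].) Let $Z$ be a Banach space with separable dual, $P$ a nonempty complete metric space and $\pi:P\to Z$ continuous. Suppose that for each $x\in P$, each neighbourhood $W$ of $x$ and each $\eta>0$, the following holds for all sufficiently small $\delta>0$: whenever $\|y_i-\pi x\|\le\delta$ for $i=1,2,3$, there are $y_i'$ with $\|y_i'-y_i\|\le\eta\delta$ and $[y_1',y_2']\cup[y_2',y_3']\subset\pi(W)$. Then each Lipschitzian functional on $Z$ is Fréchet differentiable at the points of a dense subset of $\pi(P)$.

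**(II)** ([6, Theorem 3.6.10].) For each functional $f$ on a Banach space $E$ there is a family $\mathcal R$ of closed separable subspaces with these properties. Each separable subspace lies in a member of $\mathcal R$. The closure of the union of an increasing sequence of members is a member. If $u\in Z\in\mathcal R$ and $f|_Z$ is Fréchet differentiable at $u$, then so is $f$.

**(III)** ([7, Theorem 6.48].) For each $\sigma$-porous subset of a separable Banach space there is a Lipschitzian functional which is Fréchet differentiable at no point of that subset.

**Theorem 2.** *Let $X$ be an F-subspace of a Banach space $E$.*

(a) *If $E$ is an Asplund space and* (B) *holds, then each locally Lipschitzian functional on an open subset of $X$ is Fréchet differentiable on a dense subset of its domain.*

(b) *If $E$ is separable and* (B) *fails, then $X$ is $\sigma$-porous in $E$, and some Lipschitzian functional on $X$ is nowhere Fréchet differentiable.*

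**Proof.** (a) A Lipschitzian functional on a ball of $X$ has a Lipschitzian extension to $E$. So it suffices to take a Lipschitzian $f$ on $E$ and a point $u_0\in X$, and to find points of Fréchet differentiability of $f$ in $X$ arbitrarily near $u_0$.

Let $U_1\supset U_2\supset\cdots$ be a base of balanced $\tau$-neighbourhoods of $0$. By (B) there are $\delta_j>0$ and, for each $u\in B_E$, points $s_j(u)\in\delta_j^{-1}U_j$ with $\|u-s_j(u)\|<1/j$.

Choose $Z_1\subset Z_2\subset\cdots$ in the family $\mathcal R$ of (II) so that $u_0\in Z_1$, and so that $Z_{i+1}$ contains $s_j(u)$ for all $j$ and all $u$ in a countable dense subset of $B_{Z_i}$. Let $Z\in\mathcal R$ be the closure of their union. Then $Z^*$ is separable, and each point of $B_Z$ is within $2/j$ of a point of $Z\cap\delta_j^{-1}U_j$.

We apply (I) to the completely metrizable space $P=(X\cap Z,\tau)$ and the inclusion $\pi$. Given $x,W,\eta$, choose $j\ge2/\eta$ with $(x+U_j+U_j)\cap Z\subset W$. Let $\delta\le\delta_j$ and $y_i=x+\delta u_i$, where $u_i\in B_Z$. Take $w_i\in Z\cap\delta_j^{-1}U_j$ within $2/j$ of $u_i$, and put $y_i'=x+\delta w_i$. Then $\|y_i'-y_i\|\le\eta\delta$. Since $U_j$ is balanced, the segments joining the points $y_i'$ lie in $(x+U_j+U_j)\cap Z$. The assertion now follows from (I) and (II).

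(b) Suppose (B) fails for $U$ and $\eta$. For each $\delta>0$ there is $w_\delta\in E$ with $\|w_\delta\|\le\delta$ and $\operatorname{dist}(w_\delta,U)\ge\eta\delta$. Take a $\tau$-neighbourhood $V$ of $0$ with $V-V\subset U$. For each $v\in V$, the open ball with centre $v+w_\delta$ and radius $\eta\delta$ misses $V$. So $V$ is porous and $X=\bigcup_nnV$ is $\sigma$-porous.

Take the functional given by (III). As it is continuous and $X$ is dense, its restriction to $X$ is nowhere Fréchet differentiable. ∎

**Theorem 3.** *Let $X_0\subset E$ be as in Theorem 1, and let $f$ be a continuous convex functional on an open convex set $D\subset X_0$.*

(a) *If $E$ is an Asplund space, the points of Fréchet differentiability of $f$ form a dense $G_\delta$-set in $D$.*

(b) *If $E$ is separable, the points of Hadamard differentiability of $f$ form a dense $G_\delta$-set in $D$.*

**Proof.** The functional $f$ is locally Lipschitzian, so the set in (a) is dense by Theorem 2. It is a $G_\delta$-set by the usual argument, which does not involve completeness. Namely, it is the intersection over $n$ of the open sets of those $u$ for which
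$$\sup_{\|h\|\le\delta}\bigl(f(u+h)+f(u-h)-2f(u)\bigr)<\delta/n$$
for all sufficiently small $\delta>0$.

For (b) we carry out Mazur's argument in the topology $\tau$. Let $(h_j)$ be dense in $X_0$, and let $V_+f$ denote the one-sided directional derivative. The function $u\mapsto V_+f(u,h_j)+V_+f(u,-h_j)$ is nonnegative and upper semicontinuous, so its zero set $D_j$ is a $G_\delta$-set. The set $D\setminus D_j$ is countable on each line parallel to $h_j$, so $D_j$ is $\tau$-dense in $D$.

By Baire's theorem for $\tau$, the set $\bigcap_jD_j$ is $\tau$-dense, and hence dense, in $D$. It consists exactly of the points where the continuous sublinear functional $V_+f(u,\cdot)$ is linear. For locally Lipschitzian functionals, Gâteaux and Hadamard differentiability coincide. ∎

**Remarks.** Theorem 3 retains the conclusions of Theorems 3 and 7 of [1], with "dense $G_\delta$" in place of "of the second category". The Asplund hypothesis cannot be omitted from Theorems 2(a) and 3(a), since every other Banach space has a nowhere Fréchet differentiable equivalent norm. If $E^*$ is separable, Theorem 2 and (III) show that Preiss's theorem holds on an F-subspace exactly when that subspace is not $\sigma$-porous.

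Doré and Maleva [5] used (I) to construct closed sets of Hausdorff dimension one which contain a point of differentiability of every Lipschitzian functional. The new point here is that a proper Borel *linear subspace* can have this property.

Sharp [8] extended Mazur's theorem to separable topological vector spaces which are Baire spaces. He also showed that locally convex spaces with their weak topologies are Asplund, which gives non-normable examples of the first category. Kąkol and Leiderman [9, Corollary 3.7] proved that a barrelled space on which continuous convex functionals are densely Gâteaux differentiable is quasi-Baire. The space $X_0$ is barrelled by the Corollary below. So "quasi-Baire" cannot be improved to "Baire", even for inner product spaces and Fréchet differentiability.

## 2. Boundedness of nonlinear operators without the category hypothesis

We need the Piccard–Pettis argument in the following form.

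**Lemma.** *Let $X$ be an F-subspace, $M\subset X$ a nonempty open set and $g$ a real Borel function on $M$. For some $m$, the set $A=\{u\in M:g(u)\le m\}$ has the following properties: $A-A$ is a $\tau$-neighbourhood of $0$, and $A+A$ has a $\tau$-interior point.*

**Proof.** For some $m$ the $\tau$-Borel set $A$ is of the second $\tau$-category, and hence is $\tau$-residual in a nonempty $\tau$-open set $O$. If $w\in O\pm O$, then $A$ and $w\mp A$ are both $\tau$-residual in the nonempty set $O\cap(w\mp O)$, so they meet. Thus $A\pm A\supset O\pm O$. ∎

**Theorem 4.** *Let $X$ be an F-subspace with property* (A), *for instance the space $X_0$ of Theorem 1. Let $F$ map $X$ into a normed space, and suppose that $\|F(u)\|\le g(u)$ on a nonempty open set $M\subset X$, where $g$ is a real Borel function. If $F$ satisfies* (G), *or if it satisfies both* (L) *and* (H), *then $F$ is bounded on bounded sets.*

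**Proof.** Let $A$ be given by the Lemma.

Assume (G). There are $u_1\in X$ and a $\tau$-neighbourhood $U$ of $0$ with $u_1+U\subset A+A$. The mapping $F$ is bounded on $A+A$, and
$$\|F(w)\|\le K\max(\|F(u_1+w)\|,\|F(-u_1)\|).$$
So $F$ is bounded on $U$, and by (G) it is bounded on every finite sum $U+\dots+U$. By (A), each bounded set lies in such a sum.

Assume now (L) and (H), and put $p=\|F\|^{1/\gamma}$. Then $p$ is absolutely homogeneous and satisfies (L) with a constant $K_1$. In particular, it is bounded on the $\tau$-neighbourhood $A-A$. Fix $u_0\in M$ and put $\varphi(w)=p(u_0+w)$.

Take a balanced $\tau$-neighbourhood $S\subset B_X$ of $0$ with $S+S\subset A-A$, and take $0<t\le1$ with $tu_0\in S$. Then $t(u_0+S)\subset A-A$, so $\varphi$ is bounded on $S$.

Choose $\rho,\varepsilon\in(0,1]$ with $u_0+3\rho B_X\subset M$ and $\varepsilon\|u_0\|\le\rho$. Put $\theta=1+1/\varepsilon$. If $\|a\|,\|b\|\le\rho$, the points $(1+\varepsilon)(u_0+a)$ and $u_0-\varepsilon b$ belong to $M$, and their difference is $\varepsilon(u_0+\theta a+b)$. Hence
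$$\varepsilon\,\varphi(\theta a+b)\le K_1\max\bigl((1+\varepsilon)\varphi(a),\ \varphi(-\varepsilon b)\bigr).\tag{4}$$

Let $S_j=S+\dots+S$ with $j$ summands; this set is balanced. We claim that $\varphi$ is bounded on $(\rho/j)S_j$ for each $j$. This is true for $j=1$. An element of $(\rho/(j+1))S_{j+1}$ can be written as $\theta a+b$ with $a\in(\rho/j)S_j$ and $b\in\rho S$. Here $\|a\|,\|b\|\le\rho$ and $-\varepsilon b\in S$, so (4) gives the inductive step.

By (A), some $S_r$ contains $B_X$. Thus $\varphi$ is bounded on $(\rho/r)B_X$. On this ball (L) gives $p(w)\le K_1\max(\varphi(w),\varphi(0))$, and homogeneity completes the proof. ∎

Consequently Theorems 9 and 9′ of [1] hold on $X_0$ for Borel majorants, and the oddness hypothesis of Theorem 9′ is not needed. The next statement does the same for Theorems 10 and 11 and Remark 3 of [1].

**Corollary.** *On the space $X_0$ the following assertions hold.*

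(a) *A subadditive functional with a Borel majorant on a nonempty open set $M$ is bounded on bounded sets. It is continuous if, in addition, it is a seminorm or satisfies $f(-u)\le-f(u)$ on $M$. In particular, $X_0$ is barrelled.*

(b) *If a Borel functional has a linear Gâteaux differential at a point, this differential is continuous.*

**Proof.** If $f$ is subadditive, then $\max(f,0)$ satisfies (G) with $K=2$, and $f(u)\ge f(0)-f(-u)$. This proves boundedness, and also continuity for seminorms.

If $f(-u)\le-f(u)$ on $M$, then for $u\in M$ and all $w$,
$$f(w)\le f(w+u)+f(-u)\le f(w+u)-f(u)\le f(w).$$
The points $u$ such that $f(w+u)=f(w)+f(u)$ for all $w$ form a subgroup containing $M$, and so they fill $X_0$. Thus $f$ is additive and bounded on a ball, hence continuous.

The differential in (b) is a pointwise limit of Borel functions, so (a) applies to it. ∎

The proof of Theorem 9 in [1] shows that on a space of the second category, (L) alone gives boundedness near $0$. We now prove the converse for analytic spaces, that is, for continuous images of complete separable metric spaces.

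**Proposition.** *Let $X$ be a proper dense analytic linear subspace of a separable Banach space $E$. There are distinct vectors $v_n\in X$ with $\|v_n\|<1$ and $v_n\to0$, and a Borel function $N:X\to\{0,1,2,\dots\}$, such that*
$$\max\bigl(N(u),N(u+v_n)\bigr)\ge n\qquad(u\in X,\ n\ge1).\tag{5}$$

**Proof.** *Step 1: the vectors $v_n$.* The set $X$ has the Baire property in $E$, and $X-X\ne E$. By the Piccard–Pettis theorem it is of the first category in $E$. Choose dense open sets $G_1\supset G_2\supset\cdots$ in $E$ whose intersection misses $X$.

Put $\rho_0=1$. Having chosen $v_j$ and $\rho_j$ for $j<n$, let $P_n$ be the finite set of sums $\sum_{j<n}\epsilon_jv_j$ with $\epsilon_j\in\{0,\pm1\}$. As $X$ is dense, there is $v_n\in X$ with
$$0<\|v_n\|<\rho_{n-1}/4,\qquad P_n\pm v_n\subset G_n.$$
Choose $0<\rho_n\le\|v_n\|$ so that the closed balls of radius $\rho_n$ about the points of $P_n\pm v_n$ lie in $G_n$.

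We have $\sum_{j>n}\|v_j\|<\rho_n$. So an infinite sum $\sum_j\epsilon_jv_j$ belongs to $G_n$ whenever $\epsilon_n\ne0$. Therefore
$$\textstyle\sum_j\epsilon_jv_j\in X\quad\Longrightarrow\quad\epsilon_j=0\text{ for all large }j.\tag{6}$$

*Step 2: recovering a perturbation.* For $z$ in the Cantor space $C=\{0,1\}^{\mathbb N}$ put $h(z)=\sum_nz_nv_n$. Write $z\sim z'$ if $z_n=z_n'$ for all large $n$. We construct a Borel mapping $\zeta:E\to C$ such that
$$\zeta(u+h(z))\sim z\qquad(u\in X,\ z\in C).\tag{7}$$

The set $R=\{(y,z)\in E\times C:y-h(z)\in X\}$ is analytic. By (6), each section $R_y$ lies in one $\sim$-class, so it is countable. By the theorems of Lusin and Novikov [10, 35.13 and 18.10], an analytic set with countable sections is covered by countably many graphs of Borel mappings. Let $\zeta_j:E\to C$ be such mappings for $R$.

The sets
$$D_j=\{y:\zeta_j(y)\in R_y\},\qquad D_j'=\{y:z\not\sim\zeta_j(y)\text{ for some }z\in R_y\}$$
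are analytic and disjoint. By Lusin's separation theorem there is a Borel set $H_j\supset D_j$ which misses $D_j'$. Put $\zeta(y)=\zeta_j(y)$ for the least $j$ with $y\in H_j$, and $\zeta(y)=0$ if there is no such $j$.

If $(y,z)\in R$, then $y$ lies in some $D_j$, so the least index exists. For that index $y\notin D_j'$, and hence $\zeta(y)\sim z$. This proves (7).

*Step 3: averaging.* Let $\mu$ be the uniform product probability on $C$. Let $N(u)$ be the least $m\ge0$ such that
$$\mu\{z:\zeta(u+h(z))_n=z_n\text{ for all }n>m\}>3/4.$$
By (7), $N(u)$ is finite. The function $N$ is Borel, because the measures of the sections of a Borel set form a Borel function.

Suppose that $N(u)<n$ and $N(u+v_n)<n$. Let $C_0=\{z:z_n=0\}$, and for $z\in C_0$ let $z^*$ be obtained by changing $z_n$ to $1$. Each of the sets
$$\{z\in C_0:\zeta(u+v_n+h(z))_n=0\},\qquad\{z\in C_0:\zeta(u+h(z^*))_n=1\}$$
has measure greater than $1/4$. Since $\mu(C_0)=1/2$, they intersect. But $u+v_n+h(z)=u+h(z^*)$, so they are disjoint. This contradiction proves (5). ∎

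**Theorem 5.** *For an analytic normed space $X$ the following conditions are equivalent:*

(i) *$X$ is complete.*

(ii) *Whenever $X$ is the union of an increasing sequence of Borel sets $A_m$, some $A_m-A_m$ is a neighbourhood of $0$.*

(iii) *Every real Borel functional on $X$ which satisfies* (L) *on some nonempty open set is bounded on a neighbourhood of $0$.*

**Proof.** If $X$ is complete, apply the Lemma with $\tau$ equal to the norm topology. The function $g(u)=\min\{m:u\in A_m\}$ gives (ii), and $g=|F|$ gives (iii).

If $X$ is not complete, apply the Proposition in its completion. The Borel sets $A_m=\{u:N(u)\le m\}$ increase to $X$. By (5), $v_n\notin A_m-A_m$ for $n>m$. So (ii) fails.

Next let $M$ be an open ball of radius $1$ whose centre has norm $4$. Then $M$ misses $M-M$ and contains no $v_n$. Define
$$F=N\ \text{on }M,\qquad F(v_n)=n,\qquad F=0\ \text{elsewhere}.$$
This functional is Borel and is unbounded on each neighbourhood of $0$. If $u,v\in M$, then either $F(u-v)=0$, or $u=v+v_n$ for some $n$. In the second case (5) gives $F(u-v)\le\max(F(u),F(v))$. Thus (L) holds with $K=1$, and (iii) fails. ∎

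**Remarks.** For separable $E$, Theorem 5 applies to $X_0$. So homogeneity cannot be removed from the second case of Theorem 4, even if only boundedness near $0$ is required. We do not settle whether (iii) implies the second category for non-analytic spaces.

Incomplete barrelled normed spaces are classical, for instance the sequences in $\ell_2$ whose support has density zero; see [11]. The splitting in Step 5 of Theorem 1 is modelled on these examples, with digits in place of coordinates. That classical space has no analogue of Theorem 3, since $\sum_n2^{-n}|u_n|$ is nowhere Gâteaux differentiable on it.

The choice of the vectors $v_n$ follows the idea of Burzyk, Kliś and Lipecki [12], who derived the second category from the summability of subsequences of null sequences. Averaging over a Cantor set of subsums is a device from Christensen's work on Haar null sets [13]. The proof of the Proposition uses only the group structure. With an invariant metric in place of the norm, it applies to every proper dense analytic subgroup of an abelian Polish group.

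The closest earlier results known to us concern covers by closed sets. Laczkovich [14] proved that every proper analytic subgroup of $\mathbb R$ lies in an $F_\sigma$ null set. He also found a proper Borel subgroup which cannot be covered by countably many sets $A$ with $A+A$ nowhere dense. Banakh and Jabłońska [15] found a proper Borel subspace of $\mathbb R^{\mathbb N}$ which cannot be covered by countably many closed Haar-meager sets. By the Proposition and its group version, even these subgroups are increasing unions of Borel sets whose difference sets are not relative neighbourhoods of $0$.
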